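# Error Accumulation in Nesterov's Method Saturates: Sharp Error Floors and Stability Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Nesterov accelerated gradient (NAG) is widely held to accumulate gradient errors without limit. Its standard bounds grow with the iteration count unless the errors decay quickly, and this motivates momentum restart. We show that on convex problems with a bounded solution set, the unmodified method dissipates the errors it receives.

For stochastic NAG with a constant step size, stability is decided by the ratio of the noise to the slope of the loss at infinity. When this ratio is small, the expected error is bounded for all time, and the method converges if the noise tends to zero at any rate. When the noise exceeds $\sqrt3$ times the Lipschitz constant of the loss, the time-averaged error grows linearly.

For FISTA with step size $1/L$ on a domain of radius $R$, the classical error terms $k\sigma^2/L$, $k\delta$ and $k^2\eta^2/L$ for noise, $\delta$-inexact oracles and bias saturate at $\sigma R$, $R\sqrt{L\delta}$ and $(LR^4\eta^2)^{1/3}$. All three levels are attained. On unbounded domains we find the exact decay rate that deterministic errors must satisfy. In particular, arbitrary vanishing errors are harmless if the loss grows at least like $\|w\|^{4/3}$, and the exponent $4/3$ cannot be lowered.

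## 1 Introduction

Consider the problem
$$\min_{w\in\mathbb R^d}\ \phi(w):=f(w)+h(w),$$
where $f$ is convex with $L$-Lipschitz gradient, $h$ is proper, closed and convex, and a minimizer $w^*$ exists. In empirical risk minimization, $h=0$ and $f$ is an average of losses $f_i$. With exact gradients, NAG [2] and its proximal version FISTA [3] converge at the rate $O(1/k^2)$.

The known guarantees for inexact gradients are much weaker. Devolder, Glineur and Nesterov [4] obtain $O(1/k^2+k\delta)$ for a fast gradient method with a $\delta$-inexact oracle. For Nesterov accelerated SGD (NASGD) with a constant step size, Wang et al. [1] obtain $\mathbb E f(w^k)-f(w^*)=O(k)$, and they introduce scheduled restart SGD (SRSGD) to stop this growth. Convergence theorems for inexact NAG and FISTA accordingly impose summability or decay conditions on the errors [5–9].

These are upper bounds, so they leave a basic question open:

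*On a fixed convex problem, when does Nesterov's method really accumulate error, and how much?*

**Contributions.** We answer this question without assuming strong convexity and without changing the algorithm.

- **Stability of NASGD.** If the noise is small compared with the slope of $f$ at infinity, the $O(k)$ bound of [1] improves to $O(1/k^2)$ plus a constant. Any noise level tending to zero gives convergence (Theorem 1).
- **A converse for every Lipschitz loss.** If the noise exceeds $\sqrt3$ times the Lipschitz constant, linear growth does occur. In the stable regime a smaller step size cannot remove the error: the mean squared gradient approaches half the noise variance (Theorem 2).
- **Finite memory of FISTA.** On a bounded domain, all errors older than $\ell$ steps together cost $O(R^2/(s\ell))$, where $s$ is the step size (Theorem 3). This gives the three error floors, with matching lower bounds (Theorem 4).
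- **The exact tolerance to deterministic errors**, in terms of the growth of $\phi$ (Theorem 5).

Apart from the $1/k^2$ transients, the upper bounds hold for every momentum sequence in $[0,1]$. They therefore also cover scheduled and adaptive restart.

**Organization.** Section 2 reviews the inexact method and its classical bound. Sections 3 and 4 state the results for NASGD and FISTA. Section 5 discusses related work, and Section 6 concludes. The proofs are in the appendices.

**Notation.** Norms are Euclidean. We write $\phi^*=\phi(w^*)$, and $f^*$ for this value when $h=0$. The $\delta$-subdifferential of $h$ is $\partial_\delta h$. The letters $c,C$ denote positive absolute constants, while $c',C'$ may depend on the problem. Their values may change from line to line.

## 2 Review: Momentum with Inexact Gradients

### 2.1 The inexact iteration

Fix $0<s\le1/L$ and $v^{-1}=v^0\in\operatorname{dom}h$, and let $D=\|v^0-w^*\|$. We study
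$$
\begin{aligned}
w^k&=v^k+\mu_k(v^k-v^{k-1}),\qquad \mu_k\in[0,1],\\
v^{k+1}&=w^k-s\,(g^k+b^k+\xi^k+q^k),\qquad q^k\in\partial_{\delta_k}h(v^{k+1}).
\end{aligned}\tag{1}
$$
The second line is a proximal gradient step whose proximal map is inexact in the sense of [6]. If $h=0$, then $q^k=0$. *Nesterov momentum* means $\mu_k=(k-1)/(k+2)$ for $k\ge1$.

The quantities $v^k,\mu_k,g^k$ are measurable with respect to the history $\mathcal F_k$, and $\mathbb E_k$ denotes expectation given $\mathcal F_k$. There are three kinds of error, with deterministic levels $\delta_k,\eta_k,\sigma_k$.

- **Inexact oracle** [4]. For some number $c_k$ and all $u\in\mathbb R^d$,
$$0\le f(u)-c_k-\langle g^k,u-w^k\rangle\le\tfrac L2\|u-w^k\|^2+\delta_k.\tag{2}$$
When $\delta_k=0$, this forces $g^k=\nabla f(w^k)$.
- **Bias.** $\|b^k\|\le\eta_k$, and $b^k$ is otherwise arbitrary.
- **Noise.** $\mathbb E_k\xi^k=0$ and $\mathbb E_k\|\xi^k\|^2\le\sigma_k^2$.

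We measure the error by the energy
$$E_k=\phi(v^k)-\phi^*+\frac1{2s}\|v^k-v^{k-1}\|^2 .$$
If $h=0$, smoothness gives $f(w^k)-f^*\le2E_k$. Our upper bounds then apply to both sequences in (1).

### 2.2 The classical bound

For Nesterov momentum and constant error levels, the usual argument [4–6] gives
$$\mathbb E E_k\le C\Big(\frac{D^2}{sk^2}+ks\sigma^2+k\delta+k^2s\eta^2\Big).\tag{3}$$
Appendix A contains a proof in our model. For decaying errors, bounds of this type give convergence when $\sigma_k^2$, $\delta_k$ and $\eta_k$ are all $o(1/k)$.

### 2.3 Case study: a quadratic function

Take $f(w)=\lambda w^2/2$, independent noise of variance $\sigma^2$, and the limiting momentum $\mu_k=1$. Then
$$v^{k+1}=(1-s\lambda)(2v^k-v^{k-1})-s\xi^k .$$
Both characteristic roots have modulus $\sqrt{1-s\lambda}<1$. The recursion is stable, and in equilibrium
$$\mathbb E f'(v^k)^2=\sigma^2\,\frac{2-s\lambda}{4-3s\lambda}.$$
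If the gradient were evaluated at $v^k$, as in the heavy-ball method, the roots would have modulus $1$. The look-ahead evaluation thus supplies friction even when the momentum supplies none.

Here the friction comes from curvature, which a general convex function may lack on large regions. We will show that boundedness of the solution set can take its place. A confined trajectory with high energy has to turn, and turning dissipates energy.

## 3 Stability and Divergence of NASGD

In this section $h=0$, $\delta_k=\eta_k=0$, and the set of minimizers is bounded. The noise satisfies
$$\mathbb E_k\|\xi^k\|^2\le\sigma^2,\qquad \mathbb E_k\|\xi^k\|^6\le\nu^6 .$$
Define
$$G_\infty=\liminf_{\|w\|\to\infty}\|\nabla f(w)\|,\qquad R_\Gamma=\sup\{\|w-w^*\|:\ \|\nabla f(w)\|<\Gamma\}.$$
By convexity, boundedness of the solution set is equivalent to $G_\infty>0$. The radius $R_\Gamma$ is finite for $0<\Gamma<G_\infty$.

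### 3.1 A bound for all time

**Theorem 1.** *There is an absolute constant $c_0>0$ such that the following hold for all $s\le1/L$ and all momenta $\mu_k\in[0,1]$.*

*(a) If $(1+2sL)\sigma^2<G_\infty^2$, then $\sup_k\mathbb P(E_k\ge x)\le C'x^{-c'}$ for all $x>0$.*

*(b) If $0<\Gamma<G_\infty$ and $\nu\le c_0\Gamma$, then $\limsup_k\mathbb E E_k\le C\Gamma R_\Gamma$. With Nesterov momentum, for every $k\ge1$,*
$$\mathbb E E_k\le C\Big(\frac{D^2}{sk^2}+\Gamma\max\{R_\Gamma,D\}\Big).$$

*(c) If $\mathbb E_k\|\xi^k\|^6\le\nu_k^6$ with $\nu_k\to0$, then $\mathbb E E_k\to0$.*

Suppose that $\|\nabla f_i-\nabla f\|$ is bounded and that mini-batches of size $m$ are sampled independently with replacement. Then $\nu=O(m^{-1/2})$. A fixed batch size, independent of the step size and the horizon, therefore keeps NASGD stable. Any batch sizes $m_k\to\infty$ make it converge.

If $f$ grows superlinearly, then $G_\infty=\infty$ and every batch size is stable. This includes logistic regression with weight decay $\lambda$, the example used in [1] to illustrate accumulation. There the bound is $O(\nu^2/\lambda)$, which is finite but can be very large.

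### 3.2 When error does accumulate

**Theorem 2.** *Use Nesterov momentum, and suppose that $\mathbb E\|\xi^k\|^2\ge\sigma_-^2$ for all $k$.*

*(a) If $\|\nabla f\|\le G$ everywhere and $\sigma_-^2>3G^2$, then for all large $K$,*
$$\frac1K\sum_{k=1}^K\mathbb E\big[f(v^k)-f^*\big]\ge c'K .$$

*(b) If $\sup_k\mathbb E E_k<\infty$, then, whatever the step size,*
$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(w^k)\|^2\ge\frac{\sigma_-^2}3 .$$

*(c) If $\nu<c_0G_\infty$ and $f$ has a uniformly continuous Hessian, then*
$$\lim_{s\to0}\ \limsup_{K\to\infty}\Big|\frac1K\sum_{k=1}^K\mathbb E\Big[\|\nabla f(w^k)\|^2-\tfrac12\|\xi^k\|^2\Big]\Big|=0 .$$

For a Huber loss of slope $G$ and noise of variance $\sigma^2$, the method is thus bounded in probability when $\sigma^2<G^2/(1+2sL)$. Its averaged error grows linearly when $\sigma^2>3G^2$. So the order $O(k)$ in [1] is attained, but only above a noise threshold.

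## 4 Error Floors for Inexact FISTA

We return to the full model (1). No moment beyond the variance is needed in this section.

### 4.1 Finite memory

**Theorem 3.** *Let $\mu_j\in[0,1]$ be arbitrary, and suppose that $\|v^j-w^*\|\le R$ almost surely for $j\le k$. Then for every integer $1\le\ell\le k$,*
$$\mathbb E E_k\le C\Big(\frac{R^2}{s\ell}+\sum_{j=k-\ell}^{k-1}\big(s\sigma_j^2+\delta_j+\ell s\eta_j^2\big)\Big).$$
*In particular, if $\operatorname{dom}h$ is bounded and $\sigma_k,\delta_k,\eta_k\to0$, then $\mathbb E E_k\to0$.*

The errors made before time $k-\ell$ do not appear. The window length $\ell$ is a free parameter of the bound and is unknown to the algorithm. Optimizing it gives the next result.

### 4.2 Sharp floors

**Theorem 4.** *Let $\operatorname{dom}h$ lie in the ball of radius $R$ about $w^*$. Use Nesterov momentum, with constant error levels $\sigma,\eta\le R/s$ and $\delta\le R^2/s$. Then for every $k\ge1$,*
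$$\mathbb E\,\phi(v^k)-\phi^*\le C\Big(\frac{D^2}{sk^2}+\sigma R+R\sqrt{\delta/s}+\big(R^4\eta^2/s\big)^{1/3}\Big).$$
*Each of the three error terms is sharp. Given $L,s,R$ and a sufficiently small level of one kind of error, there is an instance in dimension at most three, with only that kind of error, on which $\limsup_k\mathbb E\,\phi(v^k)-\phi^*$ is at least $c$ times the corresponding term.*

### 4.3 Unbounded domains and the exponent 4/3

**Theorem 5.** *Let $\gamma\in[1,4/3]$ and $\vartheta=\dfrac{4-3\gamma}{4-2\gamma}$.*

*(a) Suppose that $\liminf_{\|w\|\to\infty}\phi(w)/\|w\|^\gamma>0$. If $\sigma_k=0$, $\delta_k\to0$ and $\eta_k=o(k^{-\vartheta})$, then $E_k\to0$ for all momenta $\mu_k\in[0,1]$.*

*(b) The $o$ cannot be replaced by $O$. There are a convex $L$-smooth function on $\mathbb R^2$ with this growth and errors $\|b^k\|=O(k^{-\vartheta})$ for which NAG has $f(v^k)\to\infty$.*

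The case $\gamma=1$ covers every problem with a bounded solution set. It requires only $\delta_k\to0$ and $\eta_k=o(k^{-1/2})$. At $\gamma=4/3$ every vanishing error sequence is allowed, and part (b) shows that this fails for each smaller exponent.

## 5 Additional Related Work

Inexact NAG and FISTA are analyzed in [5–8] under summability or decay conditions. Salzo [9] recently proved convergence of the iterates under inexact computations and stochastic gradients. Our conclusions concern function values and allow errors that do not decay at all.

The closest time-uniform results are those of d'Aspremont [10] and of Cohen, Diakonikolas and Orecchia [11]. They treat other accelerated schemes, which keep an auxiliary sequence inside a bounded feasible set. In (1) the corresponding sequence is never projected, so their argument does not apply. The behavior also differs: the floor for bias in [10] is $O(\eta R)$, whereas Theorem 4 shows that FISTA has a floor of order $\eta^{2/3}$.

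It is shown in [4] that a guarantee of the form $O(LR^2/k^2+k^p\delta)$ requires $p\ge1$. Theorem 4 is consistent with this, because its floor is not linear in $\delta$.

Noise floors are known for strongly convex problems with fixed momentum below one [12, 13], and noise on quadratics is analyzed in [14]. Gupta, Siegel and Wojtowytsch [15] show that NAG still accelerates when the noise is at most a fixed fraction, less than one, of the gradient norm. The same competition between noise and gradient drives Theorem 1. Our noise, however, persists at the minimizer, where it dominates the gradient.

The friction in the look-ahead step is the gradient correction of Shi, Du, Jordan and Su [16], a discrete form of Hessian-driven damping [17]. Adding a position–velocity term to an energy is a standard device in hypocoercivity [18]. The use of powers of a Lyapunov function in Appendix B follows Lamperti [19].

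## 6 Conclusions

On convex problems with a bounded solution set, Nesterov's method forgets old errors, provided that the loss is steep enough at infinity relative to them. In that regime restart is not needed for stability. It can still be needed for accuracy, since by Theorem 2 the error of NASGD does not vanish with the step size.

These results describe the unmodified method and do not improve oracle complexity. The floors in Theorem 4 and the exponents in Theorem 5 are sharp. The critical noise level of a given loss is only bracketed by Theorems 1 and 2, and its exact value remains open.

## Appendix A. Preliminaries

Multiplying $f$, $h$ and the errors by $s$ leaves the iterates unchanged. It multiplies $E_k$, the error levels and all slopes by $s$. Unless stated otherwise, we therefore take $s=1$ and $L\le1$. Write
$$p^k=v^k-v^{k-1},\qquad y^k=v^k-w^*,\qquad d^k=\nabla f(v^k),$$
$$e^k=b^k+\xi^k,\qquad r^k=d^{k+1}+q^k+e^k .$$

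**Lemma 1.** *For every $u\in\operatorname{dom}h$,*
$$
\begin{aligned}
\phi(v^{k+1})+\tfrac12\|v^{k+1}-u\|^2\le{}&\phi(u)+\tfrac12\|w^k-u\|^2-\langle e^k,v^{k+1}-u\rangle+2\delta_k\\
&-\tfrac12\|r^k\|^2-\tfrac12\|\nabla f(u)-g^k\|^2 .
\end{aligned}
$$

*Proof.* Drop the index $k$, and write $v^+=v^{k+1}$ and $d^+=d^{k+1}$. Put $S=w-v^+=g+e+q$, so that $r=S+d^+-g$. Convexity and (2), both at the point $v^++r$, give
$$f(v^+)+\langle d^+,r\rangle\le c_k+\langle g,r-S\rangle+\tfrac12\|r-S\|^2+\delta .$$
Since $d^+-g=r-S$, this reads
$$f(v^+)\le c_k+\langle g,v^+-w\rangle+\tfrac12\|S\|^2-\tfrac12\|r\|^2+\delta .$$
The function $f-c_k-\langle g,\cdot-w\rangle$ is nonnegative and $1$-smooth, so it dominates half its squared gradient norm:
$$c_k+\langle g,u-w\rangle\le f(u)-\tfrac12\|\nabla f(u)-g\|^2\qquad(u\in\mathbb R^d).\tag{4}$$
Also $h(v^+)\le h(u)+\langle q,v^+-u\rangle+\delta$. Add these three inequalities, and use $g+q=S-e$ together with
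$$\langle S,v^+-u\rangle+\tfrac12\|S\|^2=\tfrac12\|w-u\|^2-\tfrac12\|v^+-u\|^2 .\qquad\blacksquare$$

Taking $u=v^k$ and using $1-\mu_k^2\ge(1-\mu_k)^2$ gives the energy inequality
$$E_{k+1}\le E_k-Q_k-\langle e^k,p^{k+1}\rangle+2\delta_k,\tag{5}$$
where the dissipation is
$$Q_k=\tfrac12\big((1-\mu_k)^2\|p^k\|^2+\|r^k\|^2+\|d^k-g^k\|^2\big).$$

We record two more estimates. First, (2) and (4) at $u=w^k$ give
$$\|\nabla f(w^k)-g^k\|\le\sqrt{2\delta_k}.\tag{6}$$
Second, the point $\bar v=\operatorname{prox}_h(w^k-g^k)$ is $\mathcal F_k$-measurable. Adding the subgradient inequalities for $h$ at $\bar v$ and $v^{k+1}$ gives
$$\|v^{k+1}-\bar v\|^2\le\|e^k\|\,\|v^{k+1}-\bar v\|+\delta_k,$$
so $\|v^{k+1}-\bar v\|\le\|e^k\|+\sqrt{\delta_k}$. By induction the iterates are square integrable, and
$$\big|\mathbb E_k\langle\xi^k,v^{k+1}\rangle\big|\le2(\sigma_k^2+\eta_k^2+\delta_k).\tag{7}$$

**Proof of (3).** Let $\theta_j=(j+2)/2$, $z^j=y^j+\frac{j-1}2p^j$ and $u=(1-1/\theta_j)v^j+w^*/\theta_j$. Then
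$$\theta_j(w^j-u)=z^j,\qquad\theta_j(v^{j+1}-u)=z^{j+1}=y^j+\theta_jp^{j+1}.$$
Set $\Lambda_0=D^2/2$ and $\Lambda_j=\theta_{j-1}^2(\phi(v^j)-\phi^*)+\frac12\|z^j\|^2$ for $j\ge1$. Multiply Lemma 1 by $\theta_j^2$. Using convexity, $\theta_0=1$ and $\theta_j(\theta_j-1)\le\theta_{j-1}^2$, we get
$$\Lambda_{j+1}\le\Lambda_j-\theta_j\langle e^j,z^{j+1}\rangle+2\theta_j^2\delta .$$
By (7), the number $M=\max_{j\le k}\mathbb E\Lambda_j$ satisfies
$$M\le D^2/2+Ck^3(\sigma^2+\eta^2+\delta)+Ck^2\eta\sqrt M .$$
Hence $M\le C(D^2+k^3(\sigma^2+\delta)+k^4\eta^2)$. Each $y^j$ is a convex combination of $z^0,\dots,z^j$, and $p^k=(z^k-y^{k-1})/\theta_{k-1}$. Therefore $\mathbb E E_k\le CM/k^2$. ∎

## Appendix B. Stability of NASGD

We work in the setting of Section 3. Fix $0<\Gamma<G_\infty$, $R\ge R_\Gamma$ and $0<\epsilon\le1/8$. Since $L\le1$, we have $R\ge\Gamma$. Let $H\ge1$ be a large absolute constant, and put
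$$B=H(\Gamma R+\nu^2),\qquad A=6\Gamma R/\epsilon^2+2B,\qquad\pi(y)=\frac{y}{\max\{2R,\|y\|\}} .$$
The map $\pi$ is a rescaled projection onto a ball, so it is monotone and $\|\pi\|\le1$. Define
$$V_k=E_k+\tfrac12\|d^k\|^2-\epsilon\Gamma\langle p^k,\pi(y^{k-1})\rangle+B .$$
We have $\epsilon\Gamma\|p^k\|\le\frac14\|p^k\|^2+B/2$ and $\frac12\|d^k\|^2\le f(v^k)-f^*$. Hence
$$\tfrac12\big(E_k+\|d^k\|^2+B\big)\le V_k\le2(E_k+B).\tag{8}$$

**Lemma 2.** *Let $\beta=(\frac12-2\epsilon)\Gamma^2-(\frac12+L)\sigma^2$. Then $V_{k+1}\le V_k+X_k$, where*
$$\mathbb E_kX_k\le-\beta+\Gamma^2\mathbf 1\{V_k\le A\},\qquad(\mathbb E_k|X_k|^3)^{1/3}\le\kappa\sqrt{V_k}.$$
*Here $\kappa=C(\nu+\Gamma/\sqrt H)$ with $C$ independent of $H$, and $\kappa^2\le V_k$ if $H$ is large enough.*

*Proof.* In this setting $r^k=d^{k+1}+\xi^k$ and $p^{k+1}=\mu_kp^k-g^k-\xi^k$. The vector $\bar d=\nabla f(w^k-g^k)$ is $\mathcal F_k$-measurable, and $\|d^{k+1}-\bar d\|\le L\|\xi^k\|$. So (5) gives
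$$
\begin{aligned}
E_{k+1}+\tfrac12\|d^{k+1}\|^2\le{}&E_k-\tfrac12(1-\mu_k)^2\|p^k\|^2-\tfrac12\|d^k-g^k\|^2\\
&+\langle g^k-\bar d-\mu_kp^k,\xi^k\rangle+(\tfrac12+L)\|\xi^k\|^2 .
\end{aligned}
$$
Let $T_k=\langle p^k,\pi(y^k)-\pi(y^{k-1})\rangle$, which is nonnegative by monotonicity. Then
$$
\begin{aligned}
\langle p^{k+1},\pi(y^k)\rangle-\langle p^k,\pi(y^{k-1})\rangle\ge{}&T_k-\langle\xi^k,\pi(y^k)\rangle\\
&-(1-\mu_k)\|p^k\|-\|d^k-g^k\|-\|d^k\| .
\end{aligned}
$$
Combine the two displays, using $\epsilon\Gamma t-t^2/2\le\epsilon^2\Gamma^2/2$ twice. This gives
$$V_{k+1}-V_k\le J_k+\langle\zeta^k,\xi^k\rangle+(\tfrac12+L)\|\xi^k\|^2,$$
where
$$J_k=-\tfrac12\|d^k\|^2+\epsilon\Gamma\|d^k\|+\epsilon^2\Gamma^2-\epsilon\Gamma T_k,\qquad\zeta^k=g^k-\bar d-\mu_kp^k+\epsilon\Gamma\pi(y^k).$$
We bound $J_k$ in three cases.

*Large gradient.* If $\|d^k\|\ge\Gamma$, then $J_k\le-(\frac12-2\epsilon)\Gamma^2$.

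*Small gradient, high speed.* Suppose that $\|d^k\|<\Gamma$ and $\|p^k\|^2\ge4\Gamma R/\epsilon^2$. Then $\|y^k\|\le R$. The segment from $y^k$ to $y^{k-1}$ stays in the ball of radius $2R$ for a length of at least $\min\{\|p^k\|,R\}$. The map $\pi$ is linear on that part and monotone on the rest, so
$$T_k\ge\min\Big\{\frac{\|p^k\|^2}{2R},\frac{\|p^k\|}2\Big\}\ge\frac\Gamma\epsilon .$$
Thus $J_k\le\frac32\epsilon^2\Gamma^2-\Gamma^2\le-\Gamma^2/2$.

*Small gradient, low speed.* In the remaining case, convexity gives $f(v^k)-f^*\le\Gamma R$. Hence $E_k\le3\Gamma R/\epsilon^2$, and $V_k\le A$ by (8). Also $J_k\le\frac32\epsilon^2\Gamma^2$.

We may therefore take
$$X_k=-(\tfrac12-2\epsilon)\Gamma^2+\Gamma^2\mathbf 1\{V_k\le A\}+\langle\zeta^k,\xi^k\rangle+(\tfrac12+L)\|\xi^k\|^2 .$$
The bound on its mean follows because $\zeta^k$ is $\mathcal F_k$-measurable.

Finally, $\|g^k-\bar d\|\le\|g^k\|\le\|d^k\|+\|p^k\|$, so (8) gives $\|\zeta^k\|\le C\sqrt{V_k}$. The conditional $L^3$ norm of $X_k$ is thus at most $C(\Gamma^2+\nu^2+\nu\sqrt{V_k})$. Both claims about $\kappa$ follow from $\Gamma^2+\nu^2\le B/H\le2V_k/H$. ∎

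**Lemma 3.** *Suppose that $\beta>0$, $1<\alpha\le3$ and $16(\alpha-1)\kappa^2\le\beta$. Then for $j\le k$ and $x\ge A$,*
$$\mathbb P(V_k\ge x)\le\mathbb E\min\Big\{1,\Big(\frac{V_j}{x+(k-j)\beta/2}\Big)^{\alpha}\Big\}+\frac{12\,\Gamma^2}{(\alpha-1)\beta}\Big(\frac Ax\Big)^{\alpha-1}.\tag{9}$$
*The noise bounds are needed only from step $j$ onward.*

*Proof.* For $t\ge-1$,
$$(1+t)^\alpha\le1+\alpha t+4(\alpha-1)(t^2+|t|^3).$$
For $t\ge-1/2$ this follows from Taylor's formula. For $t<-1/2$ it follows from $(1+t)^\alpha-1-\alpha t\le\alpha-1$.

Apply it to $t=X_i/V_i$, which exceeds $-1$ because $V_{i+1}>0$. By Lemma 2,
$$
\begin{aligned}
\mathbb E_iV_{i+1}^\alpha&\le V_i^\alpha-\big(\alpha\beta-8(\alpha-1)\kappa^2\big)V_i^{\alpha-1}+3\Gamma^2A^{\alpha-1}\\
&\le V_i^\alpha\Big(1-\frac{\alpha\beta}{2V_i}\Big)+3\Gamma^2A^{\alpha-1}.
\end{aligned}
$$
For $j\le i\le k$, let $N_i=x+(k-i)\beta/2$ and $U_i=\min\{1,(V_i/N_i)^\alpha\}$. If $V_i\ge N_i$, then $U_{i+1}\le1=U_i$. If $V_i<N_i$, Bernoulli's inequality gives
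$$1-\frac{\alpha\beta}{2V_i}\le1-\frac{\alpha\beta}{2N_i}\le\Big(\frac{N_{i+1}}{N_i}\Big)^\alpha .$$
In both cases $\mathbb E_iU_{i+1}\le U_i+3\Gamma^2A^{\alpha-1}N_{i+1}^{-\alpha}$.

Sum over $j\le i<k$, and note that $\mathbb P(V_k\ge x)\le\mathbb EU_k$. Since $x\ge A\ge\beta$,
$$\sum_{n\ge0}(x+n\beta/2)^{-\alpha}\le x^{-\alpha}+\frac{2x^{1-\alpha}}{(\alpha-1)\beta}\le\frac{4x^{1-\alpha}}{(\alpha-1)\beta}.$$
This proves (9). ∎

**Proof of Theorem 1.** (a) Choose $\Gamma<G_\infty$ with $\Gamma^2>(1+2L)\sigma^2$. Take $\epsilon$ small enough that $\beta>0$, and then take $\alpha$ close enough to $1$. Apply (9) with $j=0$, and use $E_k\le2V_k$.

(b) We may take $\sigma=\nu$. Set $\epsilon=1/8$. For $H$ large and $c_0$ small, we have $\beta\ge\Gamma^2/5$ and $32\kappa^2\le\beta$. So $\alpha=3$ is allowed, and $A\le C\Gamma R$. Integrating (9) over $x\ge A$ gives
$$\mathbb EV_k\le C\Gamma R+\mathbb E\int_0^\infty\min\Big\{1,\Big(\frac{V_j}{x+(k-j)\beta/2}\Big)^3\Big\}\,dx .\tag{10}$$
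The integral is at most $\frac32V_j$ and tends to zero as $k\to\infty$. Dominated convergence with $R=R_\Gamma$ gives the first claim.

For Nesterov momentum, take $R=\max\{R_\Gamma,D\}$ and $j=\lceil R/\Gamma\rceil\le2R/\Gamma$. For $k\le j$, (3) gives $\mathbb E E_k\le C(D^2/k^2+\Gamma R)$. Since $D^2/j^2\le\Gamma^2\le\Gamma R$, (8) gives $\mathbb EV_j\le C\Gamma R$. Now (10) covers all $k\ge j$.

(c) Fix $\Gamma<G_\infty$, and choose $j$ such that $\nu_k\le c_0\Gamma$ for $k\ge j$. Then (10) gives $\limsup_k\mathbb E E_k\le C\Gamma R_\Gamma$. Let $\Gamma\to0$, noting that $R_\Gamma$ is nondecreasing in $\Gamma$. ∎

## Appendix C. Lower Bounds for NASGD

**Lemma 4.** *In the setting of Theorem 2, let $\Phi_k=f(w^k)-f^*+\frac12\mu_k\|p^k\|^2$. Then $0\le\Phi_k\le3E_k$, and for $k\ge1$,*
$$\mathbb E\Phi_{k+1}\ge\Big(1-\frac6k\Big)\mathbb E\Phi_k+\frac12\mathbb E\big[\mu_{k+1}\|\xi^k\|^2-3\|g^k\|^2\big].\tag{11}$$

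*Proof.* The first claim follows from $f(w^k)-f^*\le2E_k$. Since
$$w^{k+1}-w^k=\mu_k\mu_{k+1}p^k-(1+\mu_{k+1})(g^k+\xi^k),$$
convexity gives
$$\mathbb E_kf(w^{k+1})\ge f(w^k)+\mu_k\mu_{k+1}\langle g^k,p^k\rangle-(1+\mu_{k+1})\|g^k\|^2 .$$
Add $\mu_{k+1}/2$ times the identity
$$\mathbb E_k\|p^{k+1}\|^2=\mu_k^2\|p^k\|^2-2\mu_k\langle g^k,p^k\rangle+\|g^k\|^2+\mathbb E_k\|\xi^k\|^2 .$$
The inner products cancel, and $1-6/k\le\mu_k\mu_{k+1}\le1$. ∎

**Proof of Theorem 2.** (a) For large $k$, the last term of (11) is at least a positive constant. Iterating from $\lceil k/2\rceil$ to $k$ gives $\mathbb E\Phi_k\ge c'k$. Hence $\sum_{k\le K}\mathbb E E_k\ge c'K^2$ for large $K$. It remains to show that this energy cannot be almost entirely kinetic.

Lemma 2 holds whatever the sign of $\beta$. It gives $\mathbb E_kV_{k+1}\le V_k+C'$ and $\mathbb E_kV_{k+1}^2\le V_k^2+C'V_k$. So $\mathbb EV_k=O(k)$ and $\mathbb EV_k^2=O(k^2)$.

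Because the solution set is bounded, $\|y^k\|\le C'(1+f(v^k)-f^*)$. By Cauchy–Schwarz, $|\mathbb E\langle p^k,y^k\rangle|=O(k^{3/2})$. Now sum the identity
$$\|p^{k+1}\|^2=\langle p^{k+1},y^{k+1}\rangle-\langle p^k,y^k\rangle+(1-\mu_k)\langle p^k,y^k\rangle+\langle g^k+\xi^k,y^k\rangle$$
and take expectations. Since $1-\mu_k=O(1/k)$ and $\|g^k\|\le G$,
$$\sum_{k\le K}\mathbb E\|p^k\|^2\le O(K^{3/2})+C'\sum_{k\le K}\mathbb E[f(v^k)-f^*].$$
Together with the lower bound on $\sum_{k\le K}\mathbb E E_k$, this proves (a).

(b) Sum (11) over $k\le K$. Since $\mathbb E\Phi_k$ is bounded,
$$\sum_{k\le K}\mathbb E\big[\mu_{k+1}\|\xi^k\|^2-3\|g^k\|^2\big]\le O(\log K).$$
Divide by $K$, and use $\mu_k\to1$.

(c) Here we restore the step size $s$. Fix $\Gamma<G_\infty$ with $\nu\le c_0\Gamma$. Inequality (9) with $\alpha=3$ and $j=0$ gives $\mathbb P(E_k\ge x)\le C'x^{-2}$, with $C'$ independent of both $k$ and $s$. The energies are therefore uniformly integrable over $k$ and $s$.

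Put $u^k=w^{k+1}-w^k$, so that $\|u^k\|^2\le Cs(E_k+E_{k+1})$. The trapezoidal rule gives
$$f(w^{k+1})-f(w^k)=\tfrac12\langle g^k+g^{k+1},u^k\rangle+\tau_k,\qquad|\tau_k|\le\|u^k\|^2\,\omega(\|u^k\|),$$
where $\omega\le L$ is the modulus of continuity of the Hessian. Uniformly in $k$, we thus have $\mathbb E|\tau_k|=o(s)$ and $\mathbb E\|g^{k+1}-g^k\|^2=O(s)$ as $s\to0$.

For fixed $s$, write $a_k\simeq a_k'$ if the Cesàro means of $\mathbb E[a_k-a_k']$ tend to zero. Let $n^k=\mu_kp^k$ and $\hat g^k=g^k+\xi^k$. Then
$$n^{k+1}=\mu_{k+1}(n^k-s\hat g^k),\qquad u^k=n^{k+1}-s\hat g^k .$$
These vectors have bounded second moments, and $\mu_k\to1$. Expanding $\|n^{k+1}\|^2\simeq\|n^k\|^2$ gives
$$2\langle g^k,n^k\rangle\simeq s\big(\|g^k\|^2+\|\xi^k\|^2\big).$$
Moreover,
$$
\begin{aligned}
\langle g^k,u^k\rangle&\simeq\langle g^k,n^k\rangle-2s\|g^k\|^2,\\
\langle g^{k+1},u^k\rangle&\simeq\langle g^k,n^k\rangle-s\|g^k\|^2-s\langle g^{k+1}-g^k,\hat g^k\rangle .
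\end{aligned}
$$
Since $f(w^{k+1})-f(w^k)\simeq0$, we conclude that
$$\|\xi^k\|^2-2\|g^k\|^2\simeq\langle g^{k+1}-g^k,\hat g^k\rangle-2\tau_k/s .$$
As $s\to0$, the expectation of the right side tends to zero uniformly in $k$. ∎

## Appendix D. Finite Memory and Error Floors

The next lemma bounds the energy by the dissipation, up to a telescoping term.

**Lemma 5.** *Let $P^k=p^k-d^k+\nabla f(w^*)$ and $W_k=\langle P^k,y^k\rangle$. If $\|y^k\|,\|y^{k+1}\|\le R$, then*
$$E_{k+1}\le W_{k+1}-W_k+6R\sqrt{Q_k}+2R\|e^k\|+2\delta_k .$$

*Proof.* Put $\Delta=\phi(v^{k+1})-\phi^*$. The vector $r^k-e^k=d^{k+1}+q^k$ is a $\delta_k$-subgradient of $\phi$ at $v^{k+1}$, so
$$\Delta\le R(\|r^k\|+\|e^k\|)+\delta_k .\tag{12}$$
From (1),
$$P^{k+1}-P^k=-(1-\mu_k)p^k-r^k+(d^k-g^k),$$
and this vector has norm at most $\sqrt{6Q_k}$. Hence
$$
\begin{aligned}
W_{k+1}-W_k&=\langle P^{k+1},p^{k+1}\rangle+\langle P^{k+1}-P^k,y^k\rangle\\
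&\ge\tfrac12\|p^{k+1}\|^2-\tfrac12\|d^{k+1}-\nabla f(w^*)\|^2-R\sqrt{6Q_k}.
\end{aligned}
$$
Smoothness, convexity and $-\nabla f(w^*)\in\partial h(w^*)$ give
$$\tfrac12\|d^{k+1}-\nabla f(w^*)\|^2\le f(v^{k+1})-f(w^*)-\langle\nabla f(w^*),y^{k+1}\rangle\le\Delta .$$
Thus $E_{k+1}\le W_{k+1}-W_k+R\sqrt{6Q_k}+2\Delta$. Now use (12), $\|r^k\|\le\sqrt{2Q_k}$ and $\sqrt6+2\sqrt2<6$. ∎

**Proof of Theorem 3.** Let $n=k-\ell$. We first bound $E_{n+1}$ without reference to earlier errors. We have $\|p^{n+1}\|\le2R$ and $\|w^n-v^{n+1}\|\le4R$. Since $r^n=w^n-v^{n+1}+d^{n+1}-g^n$, (6) gives $\|r^n\|\le8R+\sqrt{2\delta_n}$. By (12),
$$E_{n+1}\le C(R^2+\|e^n\|^2+\delta_n).\tag{13}$$

For $2\le i\le\ell$, put $j=n+i-1$. Young's inequality gives $(i-1)^2\eta_j\|p^{j+1}\|\le iE_{j+1}+i^3\eta_j^2$. With (5), this yields
$$
\begin{aligned}
i^2E_{j+1}-(i-1)^2E_j\le{}&3iE_{j+1}-(i-1)^2Q_j+i^3\eta_j^2\\
&+(i-1)^2\big(2\delta_j-\langle\xi^j,p^{j+1}\rangle\big).
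\end{aligned}
$$
Apply Lemma 5 to the term $3iE_{j+1}$. The dissipation absorbs its main part:
$$18iR\sqrt{Q_j}-(i-1)^2Q_j\le\frac{81\,i^2R^2}{(i-1)^2}\le324R^2 .$$
Also $6iR\|e^j\|\le3R^2+3i^2\|e^j\|^2$. Taking expectations and using (7), we obtain
$$\mathbb E\big[i^2E_{j+1}-(i-1)^2E_j\big]\le3i\,\mathbb E[W_{j+1}-W_j]+CR^2+Ci^2(\sigma_j^2+\delta_j+i\eta_j^2).$$

Sum over $i$ and add (13). Since $|W_j|\le3R^2$, summation by parts bounds the $W$ terms by $C\ell R^2$. Dividing by $\ell^2$ gives the stated bound. For the last assertion, let $k\to\infty$ with $\ell$ fixed, and then let $\ell\to\infty$. ∎

**Proof of Theorem 4.** *Upper bound.* Let
$$\ell_*=\min\{R/\sigma,\ R/\sqrt\delta,\ (R/\eta)^{2/3}\}\ge1 .$$
Each of $R^2/\ell_*$, $\ell_*\sigma^2$, $\ell_*\delta$ and $\ell_*^2\eta^2$ is at most $R\sigma+R\sqrt\delta+(R^4\eta^2)^{1/3}$. Use (3) when $k\le\ell_*$, and Theorem 3 with $\ell=\lceil\ell_*\rceil$ otherwise.

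*Lower bounds.* Restore $s$. Let $f(w)=\lambda\|w\|^2/2$ and $v^0=0$, and let $h$ be the indicator of the ball of radius $R$. Our trajectories stay in this ball, so we may take $q^k=0$. In each case $\lambda\le L/2$ once the error level is small enough.

*Noise.* In $\mathbb R^3$, let $\xi^k$ be a vector of norm $\sigma$ orthogonal to $v^k$ and $v^{k-1}$, multiplied by an independent random sign. Consider first the unconstrained iteration
$$v^{k+1}=(1-s\lambda)w^k-s\xi^k .$$
The Gram matrix of $(v^{k+1},v^k)$ is a deterministic function of that of $(v^k,v^{k-1})$. So $\|v^k\|$ and $\|w^k\|$ are deterministic.

Theorem 1(b), with $\Gamma=\sigma/c_0$ and $R_\Gamma=\Gamma/\lambda$, gives $\|v^k\|\le C\sigma/\lambda$ for all $k$. Choose $\lambda=C\sigma/R$, so that the trajectory stays in the ball. Theorem 2(b) gives $\limsup_k\lambda^2\|w^k\|^2\ge\sigma^2/3$. Since $\|w^k\|\le3\max\{\|v^k\|,\|v^{k-1}\|\}$,
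$$\limsup_kf(v^k)\ge\frac{\sigma^2}{54\lambda}=c\,\sigma R .$$

*Bias.* Identify $\mathbb R^2$ with $\mathbb C$, and choose $z$ with $|z|=1$ and $|1-z|^2=s\lambda$. Prescribe $v^k=\rho_kz^k$. Here $\rho_k$ is zero up to time $N$, increases linearly to $R$ at time $2N$, and is constant afterwards. This trajectory satisfies (1) with the gradient error
$$\varepsilon^k=\big((1-s\lambda)w^k-v^{k+1}\big)/s .$$
We have $w^k=(2-z^{-1})v^k+O(R/N)$ and $v^{k+1}=zv^k+O(R/N)$. Using $2-z-z^{-1}=s\lambda$, we get
$$\varepsilon^k=-\lambda(1-z^{-1})v^k+O\big(R/(sN)\big).$$
For large $N$, therefore, $|\varepsilon^k|\le2R\lambda^{3/2}\sqrt s$ for all $k$. Take $b^k=\varepsilon^k$, and choose $\lambda$ so that this bound equals $\eta$. For $k\ge2N$,
$$f(v^k)=\lambda R^2/2=c\,(R^4\eta^2/s)^{1/3}.$$

*Inexact oracle.* Use the same trajectory, with $b^k=0$ and $g^k=\nabla f(w^k+\varepsilon^k/\lambda)$. In (2), take the tangent plane of $f$ at $w^k+\varepsilon^k/\lambda$. Its gap to $f$ at $u$ is
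$$\tfrac\lambda2|u-w^k-\varepsilon^k/\lambda|^2\le\tfrac L2|u-w^k|^2+4R^2\lambda^2s .$$
Choose $\lambda$ with $4R^2\lambda^2s=\delta$. Then $f(v^k)=\frac14R\sqrt{\delta/s}$ for $k\ge2N$. ∎

## Appendix E. The Threshold for Deterministic Errors

**Proof of Theorem 5.** Note that $0\le\vartheta\le1/2$ and $2-2\vartheta=\gamma/(2-\gamma)\ge1$.

(a) There is no noise, so we may argue along a single trajectory. By Theorem 3, it suffices to show that $E_k$ is bounded, because the growth assumption then bounds the iterates.

Suppose that $E_k$ is unbounded. Then there are times $k\to\infty$ at which $M:=E_k=\max_{j\le k}E_j\to\infty$. Summing (5) gives
$$M\le E_0+2\sum_{j<k}\delta_j+\sqrt{2M}\sum_{j<k}\eta_j ,$$
so $M=o(k^{2-2\vartheta})$. The growth assumption gives $\|y^j\|\le R:=C'M^{1/\gamma}$ for $j\le k$.

With $C$ the constant of Theorem 3, let $\ell=\lceil2CR^2/M\rceil$. Then $\ell^{2-2\vartheta}=O(M)$, and hence $\ell=o(k)$. On the window $[k-\ell,k)$ we therefore have $\delta_j=o(1)$ and $\eta_j=o(\ell^{-\vartheta})$. Theorem 3 now gives
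$$M\le M/2+o(\ell)+o(\ell^{2-2\vartheta})=M/2+o(M),$$
which is a contradiction.

(b) Restore $s$, identify $\mathbb R^2$ with $\mathbb C$, and let
$$f(w)=\int_0^{|w|}\min\{Lt,t^{\gamma-1}\}\,dt .$$
This function is convex and $L$-smooth, and it has the required growth. Put $a=1/(2-\gamma)$, so that $a-3/2=-\vartheta$. Prescribe the spiral
$$v^k=v(k),\qquad v(t)=t^a\exp\big(2\mathrm i\sqrt{st}\,\big).$$
Differentiation gives
$$v'=O(t^{a-1/2}),\qquad v''=-\frac stv+O(t^{-\vartheta}),\qquad v'''=O(t^{-\vartheta}).$$
Hence $p^k=O(k^{a-1/2})$, and
$$v^{k+1}-2v^k+v^{k-1}=-\frac skv^k+O(k^{-\vartheta}).$$
For large $k$, $\nabla f(v^k)=|v^k|^{\gamma-2}v^k=v^k/k$. The Hessian of $f$ is $O(1/k)$ on the segment from $v^k$ to $w^k$, so $\nabla f(w^k)=v^k/k+O(k^{-\vartheta})$.

The spiral therefore satisfies (1) with Nesterov momentum, $g^k=\nabla f(w^k)$, and
$$s\,b^k=-(v^{k+1}-2v^k+v^{k-1})-(1-\mu_k)p^k-s\nabla f(w^k)=O(k^{-\vartheta}).$$
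Since $|v^k|=k^a\to\infty$, we have $f(v^k)\to\infty$. ∎
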